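# Sharp Limits of Rate-Preserving Distributional Robustness under Factor-Wise Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deo recently showed that $\phi$-divergence balls of exponential growth hedge tail risk at level $\beta$ without changing its growth rate. We determine how much of this gain survives when many risk factors may each be misspecified and the divergence budget is summed over the factors. For locally quadratic $\phi$ of regular super-polynomial growth, we find the worst-case log-inflation to first order, uniformly in the number of factors. For Deo's divergences and a fixed budget, an event of nominal probability $\beta$ can reach probability $\beta^{1-\mathcal E}$. The exponent $\mathcal E$ has order $\log\log(1/\beta)/\log(1/\beta)$ for one factor and $\log\log\log(1/\beta)/\log\log(1/\beta)$ for many. Equally weighted portfolios of independent Gaussian factors are extremal.

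With many factors, no nontrivial jointly convex discrepancy obeying data processing achieves $\mathcal E=o(1/\log\log(1/\beta))$. If its exponent has the same order for one factor as for many, that exponent decays at most exponentially in $\log^*(1/\beta)$. Both bounds are sharp. We also find the inflation in a compound Poisson model with light-tailed Weibull claims, and a phase diagram for a discretely observed Black–Scholes model.

## 1. Introduction

Distributionally Robust Optimization (DRO) guards against model error by reporting the largest risk over a set of alternatives to a nominal law. For tail risk, this protection can be expensive. Deo [10] shows that Wasserstein balls and polynomial $\phi$-divergence balls inflate a heavy-tailed risk at level $\beta$ by a power of $1/\beta$. The remedy proposed there, RPEV-DRO, combines an extreme-value nominal law with a divergence such as $\phi(x)=e^{x-1}-x$. It is *rate-preserving*: the robust risk grows at the same rate as the true risk. It extends to a loss $L(\xi_1,\dots,\xi_d)$ because a ball around the joint law of the factors projects onto a ball around the law of the loss.

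This guarantee concerns one ball around the joint law. Models are usually assembled from components, such as policies, assets or trading periods, and each component carries its own error. For the Kullback–Leibler and $\chi^2$ divergences, a small total error over the components implies a small joint divergence. For the divergences of RPEV-DRO it does not. In Example 1, the errors in 48 default probabilities total about $0.022$, while the joint divergence exceeds $e^{6000}$. This paper determines the inflation that must be accepted to cover such errors.

**Measure of inflation:** Put $b=\log(1/\beta)$. Allow the conditional laws of $d$ factors to be perturbed at total cost $\delta$, and write the largest resulting probability of an event of nominal probability $\beta$ as $\beta^{1-\mathcal E_{d,\delta}(b)}$. We call $\mathcal E$ the *inflation exponent*. The value $d=\infty$ means that the number of factors is unrestricted.

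### 1.1. Main Contributions

A risk manager who wants RPEV-DRO to protect every component of a model faces two questions.

- **(Q1) Cost of many factors.** How does the inflation depend on the number of factors and on the budget?
- **(Q2) Room for a better design.** Can another discrepancy remove this cost, or at least make the inflation insensitive to the number of factors?

**i) Exact inflation.** Theorem 4.1 answers (Q1) for locally quadratic $\phi$ of regular super-polynomial growth (Assumption 3). Consider those with $\log\phi\in\mathrm{RV}(p)$, the growth condition of [10]. For fixed $\delta$, uniformly in $d$,
$$
\mathcal E_{d,\delta}(b)\sim\frac{\log m}{p\,m},\qquad m=\max\{b/d,\ \log b\}.
$$
For a loss with tail index $\gamma$ and finite nominal risk, the worst-case risk is therefore inflated by
$$
\big(\log\tfrac1\beta\big)^{\frac{1+o(1)}{p\gamma}}\ \text{ if } d=1,
\qquad
\big(\tfrac1\beta\big)^{\frac{1+o(1)}{p\gamma}\cdot\frac{\log\log\log(1/\beta)}{\log\log(1/\beta)}}\ \text{ if } d\ge \frac{b}{\log b}.
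$$
The worst case here is over all factor models with the given loss law. One Cressie–Read ball of slowly growing order covers all these perturbations and has the same log-inflation to first order. If the budget is a fixed amount per factor, rate preservation holds exactly when $d=o(\log(1/\beta))$.

**ii) Lower bounds for every convex discrepancy.** Theorem 5.1 answers (Q2) for fixed $\delta$. Every nontrivial jointly convex discrepancy obeying data processing satisfies
$$
\mathcal E_{\infty,\delta}(b)\ge\tfrac13\,\mathcal E_{1,\delta}(\log b)\qquad\text{for large } b.
$$
Thus many factors always cost a full logarithm, and $\mathcal E_{\infty,\delta}(b)\ge c/\log b$. If the two exponents have the same order, then $\mathcal E_{1,\delta}(b)\ge cA^{-\log^*b}$ for some $A>1$. We construct divergences showing that neither conclusion can be improved.

**iii) Two classical models.** Place the RPEV ball on the claim size law of a compound Poisson model with Weibull claims of shape $a>1$. The relative excess risk of the aggregate is then asymptotic to $(1-1/a)\log\log b/(p\log b)$ (Theorem 6.1). The many-factor order of inflation therefore occurs in one fixed model. In a Black–Scholes model observed over $d$ periods, the inflation is not monotone in $d$ (Theorem 6.2).

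These results are consistent with the guarantees of [10] for a joint ball, and delimit how far they can be extended. We treat the nominal law as known, so none of the lower bounds comes from estimation error.

### 1.2. Robust bounds for rare events

Worst-case tails over a single divergence ball are studied in [5, 7, 10], and our case $d=1$ is a logarithmic form of those results. Pardhi and Deo [18] treat portfolio choice under Wasserstein ambiguity. Ambiguity on the marginal law of independent inputs appears in Lam [16], in the regime of a vanishing Kullback–Leibler radius.

The closest methods are the Rényi bounds of Atar, Chowdhary and Dupuis [3]. Birrell et al. [6] build ambiguity sets from these bounds. Atar et al. [2] compute Rényi divergence rates for families of point processes, using the function $x^\alpha-1-\alpha(x-1)$ that also appears below. Our upper bound starts from the same Hölder inequality and from the adaptive composition argument of Rényi differential privacy [12, 17]. Our contribution is to choose the Rényi order as $\beta\to0$ and to prove a matching lower bound for every $d$.

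The loss of a logarithm through Poisson-type extremal configurations is familiar from Rosenthal's inequality [14] and from the tails of infinitely divisible laws [15]. Cruz, Calmon and Yu [9] characterize the $f$-divergences that tensorize. Proposition 3.1 and Theorem 5.1 concern approximate forms of that property. To our knowledge, the sharp dependence on $d$ and the two universal lower bounds are new.

**Table 1.** Comparison with related work.

| | This paper | [5, 7, 10] | [2, 3, 6] |
|---|---|---|---|
| Constraint | Summed over factors | One ball | Rényi divergences or their rates |
| Target | Spectral risk, probabilities | Spectral risk, quantiles, probabilities | Probabilities, exponential costs |
| Sharp in $\beta$, uniformly in $d$ | ✓ | ✗ | ✗ |
| Lower bound for all convex discrepancies | ✓ | ✗ | ✗ |

**Structure of Paper:** Section 2 gives the model. Section 3 shows what a joint ball fails to cover. Section 4 derives the exact inflation, and Section 5 gives the universal lower bounds. Section 6 treats the two applications. Proofs are in the appendices.

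**Notation:** Limits are taken as $\beta\downarrow0$, and $b=\log(1/\beta)$ throughout. We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if the ratio stays between positive constants. Constants $c,C$ may change between lines. $\mathrm{RV}(p)$ denotes regular variation with index $p$. For a law $Q$ on $\mathbb R$, $\bar F_Q$ is its tail function and $\Lambda_Q=-\log\bar F_Q$. The standard normal law is $\mathcal N$, with tail $\bar\Phi$, and $S_k=(\xi_1+\dots+\xi_k)/\sqrt k$. Finally, $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$.

## 2. Problem Setup and Modeling Assumptions

### 2.1. Assumptions on Risk Measure

Let $v_{1-\beta}(Q)=\inf\{x:\bar F_Q(x)\le\beta\}$. We use the risk measures of [10].

**Assumption 1 (Tail-Weighted VaR).** The risk measure is
$$
\rho_{1-\beta}(Q)=\int_0^1w(t)\,v_{1-\beta t}(Q)\,dt,
$$
where $w\ge0$ has integral one and $x\mapsto w(1/x)$ lies in $\mathrm{RV}(-\kappa)$ for some $\kappa>-1$.

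This assumption is in force throughout. CVaR is the case $w\equiv1$. We only use the consequence that $\int_0^1w(t)t^{-a}dt<\infty$ for $a<\kappa+1$.

### 2.2. Assumptions on Discrepancy

A discrepancy assigns a value $\mathcal D(P,R)\in[0,\infty]$ to each pair of laws on a common Euclidean space. We write $\mathcal D(t',t)$ for its value at Bernoulli laws with means $t'$ and $t$.

**Assumption 2 (Convex discrepancy).**

- (a) $\mathcal D(R,R)=0$, and applying the same Markov kernel to both arguments does not increase $\mathcal D$.
- (b) $\mathcal D$ is jointly convex.
- (c) $\mathcal D(t',t)<\infty$ for some $0<t<t'<1$.

Part (a) is the data processing property behind the multivariate extension in [10]. Part (c) excludes trivial discrepancies. Mixing both arguments with a point mass at zero gives the *thinning inequality*
$$
\mathcal D(\lambda t',\lambda t)\le\lambda\,\mathcal D(t',t),\qquad 0<\lambda\le1.\tag{1}
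$$

The main example is $\mathcal D_\phi(P,R)=\int\phi(dP/dR)\,dR$, set to $\infty$ unless $P\ll R$. Its ball of radius $\delta$ is $\mathcal B_{\phi,\delta}(R)$. Exact asymptotics need a condition on $\phi$. Let $\phi^{\leftarrow}$ be the inverse of $\phi$ on $[1,\infty)$.

**Assumption 3 (Regular super-polynomial growth).** $\mathcal D=\mathcal D_\phi$, where $\phi:[0,\infty)\to[0,\infty)$ is convex, $\phi(1)=0$, and $\phi(x)\asymp(x-1)^2$ near $1$. There is a concave nondecreasing $h:[0,\infty)\to[0,\infty)$ such that
$$
\log\phi^{\leftarrow}(e^u)\sim h(u)\quad\text{and}\quad h(u)=o(u)\qquad\text{as }u\to\infty .
$$

Necessarily $h(u)\to\infty$. If $\log\phi\in\mathrm{RV}(p)$ with $p>0$, one may take $h(u)=p^{-1}\log(1+u)$. In particular, $\phi(x)=e^{x-1}-x$ satisfies Assumption 3 with $p=1$.

### 2.3. Problem Formulation

For a law $P$ on $\mathbb R^d$, let $P_i(\cdot\mid x_{<i})$ be the conditional law of the $i$th factor given the preceding ones.

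**Definition 1 (Factor-wise ambiguity set).** The set $\mathcal F_\delta(R)$ consists of the laws $P$ such that, for some versions of the conditional laws,
$$
\sum_{i=1}^d\mathcal D\big(P_i(\cdot\mid x_{<i}),\,R_i(\cdot\mid x_{<i})\big)\le\delta\qquad\text{for all }x\in\mathbb R^d .
$$

For product laws this reads $\sum_i\mathcal D(P_i,R_i)\le\delta$. Our upper bounds allow dependence and an adaptive use of the budget. Our lower bounds use only product laws. Define
$$
\mathcal E_{d,\delta}(b)=\frac1b\log\sup\Big\{\frac{P(A)}\beta:\ R(A)=\beta,\ P\in\mathcal F_\delta(R)\Big\},
$$
$$
\rho^{d,\delta}_{1-\beta}(Q)=\sup\big\{\rho_{1-\beta}(P\circ L^{-1}):\ R\circ L^{-1}=Q,\ P\in\mathcal F_\delta(R)\big\}.\tag{2}
$$
The suprema include all laws $R$ on $\mathbb R^d$, events $A$ and measurable losses $L$. Both quantities are nondecreasing in $d$, and $d=\infty$ denotes the supremum over finite $d$. By data processing, $d=1$ gives the ordinary ball around $Q$.

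Any loss-level ambiguity set that covers all the perturbations in (2) must report at least $\rho^{d,\delta}_{1-\beta}(Q)$. Following [10], we call a robust value $\rho^*$ *weakly rate-preserving* if $\log\rho^*\sim\log\rho_{1-\beta}(Q)$, and *strongly rate-preserving* if $\rho^*\sim\rho_{1-\beta}(Q)$.

## 3. Limitations of a Joint Divergence Ball

**Example 1 (An error in default frequency).** Let 48 firms default independently, each with nominal probability $1/48$. Suppose the true probability is 20% higher. For $\phi(x)=e^{x-1}-x$, the factor-wise cost is
$$
\phi(1.2)+47\,\phi(1-0.2/47)\approx0.022 .
$$
The outcome in which all firms default alone contributes $48^{-48}\phi(1.2^{48})>e^{6000}$ to the joint divergence.

A different convex discrepancy cannot repair this, even for two factors.

**Proposition 3.1 (A Rate-Preserving Ball Cannot Cover Two Factors).** Let Assumption 2 hold, fix $\delta>0$, and let $Q$ be Pareto with index $\gamma>1/(\kappa+1)$. If the worst-case risk over $\{P:\mathcal D(P,Q)\le\delta\}$ is weakly rate-preserving, then
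$$
\sup\{\mathcal D(P\otimes P,\,R\otimes R):\ \mathcal D(P,R)\le\delta\}=\infty .
$$

No fixed enlargement of the radius therefore covers factor-wise errors, and we must study $\mathcal F_\delta$ directly.

## 4. Conservativeness of Factor-Wise DRO

Let $d\in\mathbb N\cup\{\infty\}$ and $\delta>0$ depend on $\beta$, and set
$$
s=\log\frac b\delta,\qquad r=\frac bd,\qquad H=\sup_{u\ge0}\frac{h(u)}{\max\{u+s,\ r\}}.\tag{3}
$$

**Theorem 4.1 (Worst-Case Risk under Factor-Wise Ambiguity).** Let Assumption 3 hold, and suppose that $s\to\infty$ and $s=o(b)$. Then $H\to0$, $bH\to\infty$, and the following hold.

(i) **Probabilities.** $\mathcal E_{d,\delta}(b)\sim H$.

(ii) **Heavy tails.** If $\bar F_Q\in\mathrm{RV}(-\gamma)$ with $\gamma>1/(\kappa+1)$, then
$$
\log\frac{\rho^{d,\delta}_{1-\beta}(Q)}{\rho_{1-\beta}(Q)}\sim\frac{bH}{\gamma}.
$$

(iii) **Light tails.** If $\Lambda_Q$ is eventually continuously differentiable and $x\Lambda_Q'(x)/\Lambda_Q(x)\to\gamma\in(0,\infty)$ as $x\to\infty$, then
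$$
\frac{\rho^{d,\delta}_{1-\beta}(Q)}{\rho_{1-\beta}(Q)}-1\sim\frac H\gamma .
$$

The lower bounds are attained to first order with independent standard normal factors and a loss that is a nondecreasing function of $S_k$, for some $k=k(\beta)\le d$. The first $k$ factors receive the same perturbation and remain independent.

Since $d(\beta)$ is arbitrary, the convergence is uniform in $d$, and also in $\delta$ over compact subsets of $(0,\infty)$. For $Q=\mathcal N$ the extremal loss is $S_k$ itself. For other $Q$ it is a monotone transform of $S_k$, which need not satisfy the homogeneity assumption of [10, Section 6].

To interpret (3), note that a unit budget can multiply the probability of a scenario of size $e^{-u}$ by about $e^{h(u)}$. By (1), a budget $\delta/b$ does the same for a scenario of size $e^{-u-s}$. An event of probability $\beta$ can require $b/(u+s)$ such scenarios at once, provided that this many factors exist. Their likelihood ratios multiply.

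**Corollary 4.1 (Explicit Inflation).** In the setting of Theorem 4.1, put $m=\max\{s,r\}$. Then $h(m)/(2m)\le H\le h(m)/m$. If $\log\phi\in\mathrm{RV}(p)$ with $p>0$, then $H\sim\log m/(pm)$. In that case, for fixed $\delta$,
$$
\mathcal E_{d,\delta}(b)\sim
\begin{cases}
\dfrac{d\log(b/d)}{p\,b},& d\le b/\log b,\\[2ex]
\dfrac{\log\log b}{p\log b},& d\ge b/\log b .
\end{cases}
$$

The condition $s\to\infty$ says that $\delta=o(b)$. This is the exact limit of rate preservation in two natural regimes.

**Corollary 4.2 (Largest Rate-Preserving Budget).** Let Assumption 3 hold and let $Q$ be as in Theorem 4.1(ii) or (iii). Suppose that either $d=\infty$, or $d$ is finite and $\delta=\delta_0d$ for a fixed $\delta_0>0$. Then $\rho^{d,\delta}_{1-\beta}(Q)$ is rate-preserving, weakly in case (ii) and strongly in case (iii), if and only if $\delta=o(\log(1/\beta))$.

### 4.1. Design of an Optimal Loss-Level Ball

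Evaluating (2) directly would involve all factor models. A single power divergence at the loss level suffices.

**Corollary 4.3 (Optimal Covering Ball).** In the setting of Theorem 4.1, there are $\alpha\to\infty$ and $M\ge1$, depending only on $(\phi,d,\delta,\beta)$, such that
$$
\mathcal P_\beta=\Big\{P'\ll Q:\ \int(dP'/dQ)^\alpha\,dQ\le M\Big\}
$$
contains every law $P\circ L^{-1}$ in (2). The worst-case risk over $\mathcal P_\beta$ satisfies the asymptotics in (ii) and (iii). If $d=\infty$, one may take $\alpha\sim1/H$.

For $\log\phi\in\mathrm{RV}(p)$, fixed $\delta$ and $d=\infty$, the order is $\alpha\sim p\log b/\log\log b$. Polynomial divergences of fixed order are too conservative [10, Theorem 4.1], but they become optimal for this purpose when their order grows at that rate.

## 5. Lower Bounds for Every Convex Discrepancy

We now allow the designer to choose any discrepancy satisfying Assumption 2.

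**Theorem 5.1 (Unavoidable Inflation).** Let Assumption 2 hold and fix $\delta>0$.

(i) For all large $b$, $\mathcal E_{\infty,\delta}(b)\ge\frac13\mathcal E_{1,\delta}(\log b)$. In particular, for some $c>0$ and all large $b$,
$$
\mathcal E_{\infty,\delta}(b)\ge\frac c{\log b}.
$$

(ii) If $\mathcal E_{\infty,\delta}(b)\le C\,\mathcal E_{1,\delta}(b)$ for all large $b$, then for some $c>0$ and all large $b$,
$$
\mathcal E_{1,\delta}(b)\ge c\,(3C)^{-\log^*b}.
$$

(iii) For every function $\omega(b)\to\infty$, some $\phi$ satisfying Assumption 3 has $\mathcal E_{\infty,\delta}(b)\le\omega(b)/\log b$ for all large $b$. For every $A>1$, some such $\phi$ has
$$
\mathcal E_{1,\delta}(b)\asymp\mathcal E_{\infty,\delta}(b)\asymp A^{-\log^*b}.
$$

By (i) and Corollary 4.1, the many-factor exponent of RPEV-DRO can be improved by a factor of order at most $\log\log\log(1/\beta)$. By (iii), rate-preserving divergences whose exponent has the same order in every dimension do exist. By (ii), their inflation is barely distinguishable from a fixed power of $1/\beta$, even for one factor.

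**Remark 1 (Joint convexity is needed).** Consider
$$
\mathcal D(P,R)=\sup_{\alpha>1}\frac{\log E_R(dP/dR)^\alpha}{\alpha(\alpha-1)},
$$
the discrepancy of concentrated differential privacy [8]. Closely related sub-Gaussian ambiguity sets appear in [6]. It satisfies Assumption 2(a) and (c). The proof of Lemma A.1, with $e^{\alpha(\alpha-1)\delta_i}$ in place of $1+K\delta_i$, gives $E_R(dP/dR)^\alpha\le e^{\alpha(\alpha-1)\delta}$ on $\mathcal F_\delta(R)$. Hölder's inequality with $\alpha=\sqrt{b/\delta}$ then yields $\mathcal E_{\infty,\delta}(b)\le2\sqrt{\delta/b}$ for $b>\delta$. This discrepancy escapes Theorem 5.1 by violating (1): errors confined to rare scenarios are not proportionally cheap.

## 6. Applications

### 6.1. Aggregate Insurance Claims

The extremal loss in Theorem 4.1 depends on $\beta$. The same order of inflation occurs for one fixed loss when the number of factors is random. Let $Q_P$ be the law of $X_1+\dots+X_N$, where the claims are i.i.d. with law $P$ and $N$ is an independent Poisson variable with known mean $\lambda>0$.

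**Theorem 6.1 (RPEV Ball on the Claim Size).** Let the nominal claim law $F$ have tail $e^{-x^a}$, $x\ge0$, with $a>1$. Let Assumption 3 hold with $\log\phi\in\mathrm{RV}(p)$, $p>0$, and fix $\delta>0$. Then
$$
\sup_{P\in\mathcal B_{\phi,\delta}(F)}\frac{\rho_{1-\beta}(Q_P)}{\rho_{1-\beta}(Q_F)}-1\sim\Big(1-\frac1a\Big)\frac{\log\log b}{p\log b}.
$$
For each $\eta>0$, a single $P$, independent of $\beta$, attains at least $1-\eta$ times the right side for all small $\beta$.

For one claim, the same ball gives a relative excess of only $(1+o(1))\log b/(pab)$, by Theorem 4.1(iii).

### 6.2. A Discretely Observed Black–Scholes Model

Divide a fixed horizon into $d$ periods with standardized log-returns $\xi_1,\dots,\xi_d$. Under $R=\mathcal N^{\otimes d}$, the standardized terminal log-price $S_d$ has the same law for every $d$. For $x$ with $\bar\Phi(x)=\beta$, put
$$
J=\log\sup_{P\in\mathcal F_\delta(R)}\frac{P(S_d>x)}\beta .
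$$

**Theorem 6.2 (Dependence on the Number of Periods).** Let Assumption 3 hold and fix $\delta>0$. If $b/(d\log b)\to\theta\in[0,\infty)$, then $J=b^{\psi(\theta)+o(1)}$, where
$$
\psi(\theta)=
\begin{cases}
\frac12+\theta,&0\le\theta\le\frac14,\\
1-(1-\sqrt\theta)^2,&\frac14\le\theta\le1,\\
1,&\theta\ge1 .
\end{cases}
$$

For the divergences of [10], $J$ thus has order $\log b$ at $d=1$. It rises to $b^{1-o(1)}$ near $d=b/\log b$ and falls to $b^{1/2+o(1)}$ on much finer grids. On $(0,1)$, $\psi$ is the inverse of the sparse detection boundary of Ingster [13] and Donoho and Jin [11]. The threshold in our lower bound is the one that is optimal in their problem.

## Appendix A. Proofs of Main Results

We use three technical lemmas, proved in Appendix B. The first adapts the composition argument of [12, 17].

**Lemma A.1 (Moment bound).** Let Assumption 3 hold. For $\alpha\ge2$, put
$$
K=\sup_{x\ge0,\,x\ne1}\frac{x^\alpha-1-\alpha(x-1)}{\phi(x)},\qquad M=\Big(1+\frac{K\delta}d\Big)^d,
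$$
with $M=e^{K\delta}$ if $d=\infty$. Every $P\in\mathcal F_\delta(R)$ satisfies $E_R(dP/dR)^\alpha\le M$. Consequently, for every event $A$,
$$
P(A)\le M^{1/\alpha}R(A)^{1-1/\alpha}.\tag{4}
$$

For $0<t<t'\le1/2$, let $z$ solve $\bar\Phi(z)=t$. Let $\mathcal N_{t,t'}$ be the law whose density with respect to $\mathcal N$ is $t'/t$ on $(z,\infty)$ and $(1-t')/(1-t)$ elsewhere.

**Lemma A.2 (Gaussian portfolios).** Under Assumption 2, $\mathcal D(\mathcal N_{t,t'},\mathcal N)\le\mathcal D(t',t)$. Let $P=\mathcal N_{t,t'}^{\otimes k}$.

(i) Put $\pi=\Pr\big(x/\sqrt k+\sqrt{1-1/k}\,G>z\big)$, where $G\sim\mathcal N$. If $\pi\ge t$, then
$$
\log\frac{P(S_k>x)}{\bar\Phi(x)}\ge k\Big[(\pi-t)\log\frac{t'}t-\frac{2(t'-t)^2}{t'}\Big].\tag{5}
$$

(ii) Suppose that $t'\to0$, $\liminf t'/t>1$, and $k\log(1/t)\le(1-\eta)b$ for a fixed $\eta>0$. Then the left side of (5) is at least $(1-o(1))\,k\log(t'/t)$, uniformly over $x$ with $\bar\Phi(x)\le\beta$.

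**Lemma A.3 (Quantiles).** Let $q(y)=v_{1-e^{-y}}(Q)$. Let $y\to\infty$ and $\sigma\to1$ with $\sigma\ge1$, and put $I=\int_0^1w(t)\,q(y+\sigma\log(1/t))\,dt$.

(i) For $Q$ as in Theorem 4.1(ii), $I\asymp q(y)$. If also $z\to\infty$, then $\log[q(y+z)/q(y)]\sim z/\gamma$.

(ii) For $Q$ as in Theorem 4.1(iii), $I=q(y)(1+O(1/y))$. Moreover, $\log[q(y+z)/q(y)]\sim\gamma^{-1}\log(1+z/y)$, uniformly in $z>0$.

Taking $y=b$ and $\sigma=1$ gives $I=\rho_{1-\beta}(Q)$.

### A.1. Proofs from Section 3

For fixed $\delta$, replacing $\mathcal D$ by $\mathcal D/\delta$ lets us assume $\delta=1$. By data processing,
$$
g(u):=u\,\mathcal E_{1,1}(u)=\log\sup\{t'e^u:\ \mathcal D(t',e^{-u})\le1\}.\tag{6}
$$
By (1), $g$ is nondecreasing. By (1) and Assumption 2(c), $g(u_*)>0$ for some $u_*>0$.

**Proof of Proposition 3.1:** Suppose the supremum is at most $C$, where $1\le C<\infty$. If $\mathcal D(t',t)\le1$, then data processing gives $\mathcal D(t'^2,t^2)\le C$. By (1), $\mathcal D(t'^2/C,t^2/C)\le1$. Hence
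$$
g(2u+\log C)\ge2g(u).
$$
With $u_n=2^n(u_*+\log C)-\log C$, we obtain $g(u_n)\ge2^ng(u_*)$. Monotonicity then gives $g(u)>cu$ for all large $u$ and some $c\in(0,1)$.

Apply to the Bernoulli pairs in (6) the kernel that sends $1$ and $0$ to $Q$ conditioned above and below $q(u)$, respectively. This gives a law in the ball with mass greater than $e^{-(1-c)u}$ above $q(u)$. At $b=(1-c)u$, the worst-case risk is therefore at least $q(b/(1-c))$. Since $\log q(y)\sim y/\gamma$ and $\rho_{1-\beta}(Q)\asymp q(b)$, weak rate preservation fails. ∎

### A.2. Proofs from Section 4

**Proof of Theorem 4.1:** For each $\eta>0$ we have $h(u)\le\eta u+C_\eta$. Thus $H\le\eta+C_\eta/s$, and $H\to0$. Taking $u=s$ in (3) gives $bH\ge h(s)\to\infty$. Now fix $\eta\in(0,1/4)$.

**Step 1: A supporting line.** There is $\nu\in[0,1]$ such that
$$
h(u)\le H(\nu u+B)\quad\text{for all }u\ge0,\qquad B=\nu s+(1-\nu)r.\tag{7}
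$$
If $d=\infty$, take $\nu=1$. Otherwise, consider the set
$$
\{(y_1,y_2):\ y_1\ge H(u+s)-h(u),\ \ y_2\ge Hr-h(u)\ \text{ for some }u\ge0\}.
$$
It is convex because $h$ is concave. By (3), it misses the open negative quadrant. A separating line has a normal of the form $(\nu,1-\nu)$ with $\nu\in[0,1]$, which gives (7). Putting $u=s$ in (7) shows that $HB\ge h(s)/2\to\infty$.

**Step 2: Choice of the moment.** Set
$$
\alpha=\frac1{(1+\eta)(\nu+\eta)H},
$$
so that $\alpha\to\infty$. We claim that $\log K\le B/(\nu+\eta)$ for small $\beta$.

Choose $x_0>1$ such that, for $x>x_0$, the number $u=\log\phi(x)$ is nonnegative and $\log x\le(1+\eta)h(u)$. For these $x$, the ratio defining $K$ is at most $x^\alpha/\phi(x)$. By (7), its logarithm is at most
$$
(1+\eta)\alpha h(u)-u\le\frac{\nu u+B}{\nu+\eta}-u\le\frac B{\nu+\eta}.
$$
On $[0,x_0]$, Taylor's theorem bounds the numerator by $\alpha^2x_0^\alpha(x-1)^2$, and $\phi(x)\ge c(x-1)^2$. The logarithm of the ratio is therefore at most $C_\eta\alpha$. Since $HB\to\infty$, this is eventually at most $B/(\nu+\eta)$. The claim follows.

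As $\nu/(\nu+\eta)\le1/(1+\eta)$, the claim gives
$$
\log K\le\frac s{1+\eta}+\frac{(1-\nu)r}{\nu+\eta}.
$$
Use $\log(1+e^Ay)\le A+y$ for $A,y\ge0$, together with $dr=b$ and $\delta=be^{-s}$. We obtain
$$
\log M\le\frac{(1-\nu)b}{\nu+\eta}+b\,e^{-\eta s/(1+\eta)}.
$$
This also holds for $d=\infty$, where $\nu=1$ and $\log M=K\delta$. Therefore
$$
\frac{b+\log M}\alpha\le(1+\eta)(1+\eta+o(1))\,Hb\le(1+3\eta)Hb .\tag{8}
$$

**Step 3: Upper bounds.** By (4) and (8), $\mathcal E_{d,\delta}(b)\le(1+3\eta)H$.

Next, $R(L>q(y))\le e^{-y}$. So (4) gives $P(L>q(y))\le\beta t$ whenever
$$
y\ge b+\frac{b+\log M}{\alpha-1}+\frac\alpha{\alpha-1}\log\frac1t .
$$
Put $b_+=b+(1+4\eta)Hb$. For small $\beta$, it follows that
$$
\rho^{d,\delta}_{1-\beta}(Q)\le\int_0^1w(t)\,q\Big(b_++\frac\alpha{\alpha-1}\log\frac1t\Big)dt.\tag{9}
$$

**Step 4: Number of perturbed factors.** We find an integer $k\le d$ and $u\to\infty$ such that
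$$
k(u+s)\le(1-\eta)b,\qquad k\,h(u)\ge(1-2\eta-o(1))Hb.\tag{10}
$$
Choose $u_0$ attaining (3) up to a factor $1-o(1)$. Replacing $u_0$ by $\max\{u_0,\sqrt s\}$ increases the denominator by a factor of at most $1+s^{-1/2}$. So we may assume that $u_0\to\infty$. Put $n=\max\{u_0+s,r\}$. Then $h(u_0)/n\sim H$ and $b/n\le d$. It suffices to argue along subsequences on which $b/n$ either tends to infinity or stays bounded.

If $b/n\to\infty$, take $u=u_0$ and $k=\lfloor(1-\eta)b/n\rfloor$. Then (10) holds.

If $b/n$ is bounded, take $k=\lceil b/n\rceil\le d$ and $u=(1-2\eta)b/k$. The first part of (10) holds because $k$ is bounded and $s=o(b)$. Since $u\le n$, concavity gives $h(u)\ge(u/n)h(n)\ge(u/n)h(u_0)$. This proves the second part.

**Step 5: Lower bounds.** Put $y=\phi^{\leftarrow}(e^u)/2$. Then $\log y\sim h(u)$ and $ye^{-u}\to0$. By monotonicity and convexity, $\phi(y)\le\phi(y+\frac12)\le\phi(2y)/2=e^u/2$. Hence
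$$
\mathcal D_\phi(ye^{-u},e^{-u})\le\tfrac12+o(1)\le1.
$$
Set $t=e^{-u-s}$ and $t'=yt$. By (1), $\mathcal D_\phi(t',t)\le e^{-s}=\delta/b$.

Give the first $k$ factors the law $\mathcal N_{t,t'}$ and leave the others standard normal. Since $k\le b$, the total cost is at most $\delta$. By Lemma A.2(ii) and (10),
$$
P(S_k>x)\ge e^{(1-3\eta)Hb}\,\bar\Phi(x)\qquad\text{whenever }\bar\Phi(x)\le\beta.\tag{11}
$$
Taking $\bar\Phi(x)=\beta$ gives $\mathcal E_{d,\delta}(b)\ge(1-3\eta)H$.

For the risk, take $L=q(-\log\bar\Phi(S_k))$, whose nominal law is $Q$. Put $b_-=b+(1-4\eta)Hb$ and choose $x$ with $\bar\Phi(x)=e^{-b_-}$. By (11), $P(L\ge q(b_-))>\beta$. Thus
$$
\rho^{d,\delta}_{1-\beta}(Q)\ge v_{1-\beta}(P\circ L^{-1})\ge q(b_-).\tag{12}
$$

**Step 6: Conclusion.** Apply Lemma A.3 to (9), (12) and $\rho_{1-\beta}(Q)$. In the heavy-tailed case, the logarithm of the risk ratio lies between $(1-4\eta-o(1))bH/\gamma$ and $(1+4\eta+o(1))bH/\gamma$. In the light-tailed case, the same holds with $H$ in place of $bH$. The respective errors $O(1)$ and $O(1/b)$ are absorbed because $bH\to\infty$. Since $H\to0$ and $\eta$ is arbitrary, (i)–(iii) follow. ∎

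**Proof of Corollary 4.1:** The denominator in (3) is at least $\max\{u,m\}$. Since $h(u)$ is nondecreasing and $h(u)/u$ is nonincreasing, $H\le h(m)/m$. Taking $u=\eta m$ gives $H\ge h(\eta m)/((1+\eta)m)$. The choice $\eta=1$ proves the general lower bound. For $h(u)=p^{-1}\log(1+u)$, let $m\to\infty$ and then $\eta\to0$. Finally, $s\sim\log b$ for fixed $\delta$. ∎

**Proof of Corollary 4.2:** If $\delta=o(b)$, apply Theorem 4.1 with the budget $\max\{\delta,1\}$ and use $H\to0$.

Conversely, suppose that $\delta\ge cb$ along a sequence. Put $\delta_0=1$ if $d=\infty$. Fix $t<1/4$ so small that, with $t'=2t$,
$$
\mathcal D_\phi(t',t)\le\delta_0\qquad\text{and}\qquad(\tfrac12-t)\log2-t>0.
$$
Perturb $k=\lfloor c'b\rfloor$ factors to $\mathcal N_{t,t'}$. For small $c'>0$ this is feasible, and $x/\sqrt k\ge z$ whenever $\bar\Phi(x)\le\beta$. Then $\pi\ge1/2$, so the right side of (5) is at least $2c''b$ for some $c''>0$. As in (12), the worst-case risk is at least $q((1+c'')b)$. By Lemma A.3, rate preservation fails. ∎

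**Proof of Corollary 4.3:** Use $\alpha$ and $M$ from Step 2. By conditional Jensen's inequality, the moment bound of Lemma A.1 passes to $P\circ L^{-1}$. This proves the containment, and hence the lower bound on the risk. The derivation of (9) used only the moment bound, so it applies throughout $\mathcal P_\beta$. Let $\eta\to0$ slowly enough that (8) still holds and $\alpha\eta\to\infty$. If $d=\infty$, then $\alpha=1/((1+\eta)^2H)\sim1/H$. ∎

### A.3. Proofs from Section 5

**Proof of Theorem 5.1:** In (i) and (ii), normalize $\delta=1$ and use $g$ from (6).

**(i)** Put $s=\log b$. For large $b$, $g(s)\ge g(u_*)>0$. Choose $y$ with $\log y\ge0.9\,g(s)$ and $\mathcal D(ye^{-s},e^{-s})\le1$. Set
$$
t=e^{-2s},\qquad t'=yt\le e^{-s},\qquad k=\lfloor0.45\,b/s\rfloor .
$$
By (1), $\mathcal D(t',t)\le1/b$, so $k$ factors with law $\mathcal N_{t,t'}$ are affordable. Also $k\log(1/t)\le0.9\,b$. Lemma A.2(ii) gives
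$$
\mathcal E_{\infty,1}(b)\ge(0.405-o(1))\frac{g(s)}s\ge\frac13\,\mathcal E_{1,1}(\log b)\ge\frac{g(u_*)}{3\log b}.
$$

**(ii)** Necessarily $C\ge1$. By (i), there is $b_0\ge\max\{e,e^{u_*}\}$ such that
$$
\mathcal E_{1,1}(b)\ge\frac{\mathcal E_{1,1}(\log b)}{3C}\qquad\text{for }b\ge b_0.
$$
Starting from $b\ge b_0$, at most $\log^*b$ iterations bring the argument into $[\log b_0,b_0)$. On that interval, $\mathcal E_{1,1}\ge g(u_*)/b_0$.

**(iii)** We first construct $\phi$ from a given $h$. Let $h$ be concave, strictly increasing and unbounded, with $h(u)=u/2$ on $[0,1]$ and $h(u)=o(u)$. Let $\Psi=h^{-1}$, extended by $\Psi(y)=2y$ for $y<0$. Then $\Psi$ is convex with all slopes at least $2$.

The function $\phi_0(x)=e^{\Psi(\log x)}$, with $\phi_0(0)=0$, is a supremum of monomials $cx^a$ with $c>0$ and $a\ge2$. Hence it is convex. It equals $x^2$ near $1$ and is at least $x^2$ everywhere. Put $\phi(x)=\phi_0(x)-2x+1$. Then $\phi\sim\phi_0$ at infinity, so $\log\phi^{\leftarrow}(e^u)=h(u+o(1))$. Assumption 3 therefore holds with this $h$.

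For the first claim, take $h$ piecewise linear, rising by $1/2$ between consecutive knots. Let the gaps between knots increase so fast that $2h(\log b)\le\omega(b)$ eventually. Theorem 4.1 and Corollary 4.1 give $\mathcal E_{\infty,\delta}(b)\le(1+o(1))h(\log b)/\log b$, as required.

For the second claim, take $h(u)=\frac12\int_0^uA^{-\log^*v}\,dv$. Splitting the integral at $\log u$ gives, for large $u$,
$$
uA^{-\log^*u}\le2h(u)\le\log u+uA^{1-\log^*u}.
$$
Thus $h(u)/u\asymp A^{-\log^*u}$. In Corollary 4.1, $m=b$ when $d=1$ and $m=\log(b/\delta)$ when $d=\infty$. The two values of $\log^*m$ eventually differ by at most $2$, which proves the claim. ∎

### A.4. Proofs from Section 6

**Proof of Theorem 6.1:** Put $s=\log b$ and $a'=a/(a-1)$. For real $j\ge0$, let $m_j(\tau)=\int x^je^{\tau x}F(dx)$. Laplace's method gives
$$
\log m_j(\tau)\sim\sup_{x\ge0}(\tau x-x^a)=c_a\tau^{a'}\qquad\text{as }\tau\to\infty,
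$$
with $c_a>0$. Each $\log m_j$ is convex, so this relation may be differentiated, by the monotone density theorem [4, Theorem 1.7.2]:
$$
m_{j+1}(\tau)/m_j(\tau)\sim a'c_a\tau^{a'-1}.\tag{13}
$$
Let $\Gamma_P(\tau)=\lambda\int(e^{\tau x}-1)P(dx)$ be the cumulant generating function of $Q_P$.

**Step 1: Two risk bounds.** Chernoff's inequality bounds $v_{1-\beta t}(Q_P)$ by $(b+\log(1/t)+\Gamma_P(\tau))/\tau$. Hence, for every $P$ and $\tau>0$,
$$
\rho_{1-\beta}(Q_P)\le\frac{b+C_w+\Gamma_P(\tau)}\tau,\qquad C_w=\int_0^1w(t)\log(1/t)\,dt.\tag{14}
$$

Now fix $P$ with $c\le dP/dF\le C(1+x^j)$, and let $\tau_P$ solve $\tau\Gamma_P'(\tau)=b(1-1/s)$. Then $c_a\tau_P^{a'}\sim s$. Under the exponential tilt by $\tau_P$, the aggregate has mean $\mu=b(1-1/s)/\tau_P$. By (13), its variance $\sigma^2=\Gamma_P''(\tau_P)$ is at most $b\,s^{O(1)}$. Chebyshev's inequality under the tilt and $\Gamma_P(\tau_P)\ge0$ give
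$$
Q_P([\mu-2\sigma,\infty))\ge\tfrac34e^{-\tau_P(\mu+2\sigma)}=\tfrac34e^{-b+b/s-2\tau_P\sigma}>\beta .
$$
Thus, for small $\beta$,
$$
\rho_{1-\beta}(Q_P)\ge\mu-2\sigma\ge\frac b{\tau_P}\Big(1-\frac2s\Big).\tag{15}
$$

**Step 2: The nominal model.** Write $\tau_0=\tau_F$. By (13), $\tau_0m_1(\tau_0)/m_0(\tau_0)\sim a's$. Since $\lambda\tau_0m_1(\tau_0)\le b$, we have $\lambda m_0(\tau_0)=O(b/s)$. Then (14) and (15) give
$$
\rho_{1-\beta}(Q_F)=\frac b{\tau_0}\big(1+O(1/s)\big).\tag{16}
$$
For fixed $y>0$, put $\tau_y=\tau_0(1-y\log s/s)$. Integrating (13) over $[\tau_y,\tau_0]$ gives
$$
m_i(\tau_y)=s^{-a'y+o(1)}\,m_i(\tau_0),\qquad i=0,1.\tag{17}
$$

**Step 3: Upper bound.** Fix $\eta\in(0,1/(2p))$ and put $T=s^{1/p+\eta}$. Since $\log\phi(x)=x^{p+o(1)}$, there is $\zeta>0$ with $\sup_{x>T}x^2/\phi(x)\le\exp(-s^{1+\zeta})$ for small $\beta$.

Let $P\in\mathcal B_{\phi,\delta}(F)$ have density $\ell$ with respect to $F$. For $\tau\le\tau_0$, the Cauchy–Schwarz inequality gives
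$$
\int_{\{\ell>T\}}\ell\,e^{\tau x}\,dF\le\big(\delta\,e^{-s^{1+\zeta}}m_0(2\tau_0)\big)^{1/2}\le1,
$$
because $\log m_0(2\tau_0)=O(s)$. Hence $\Gamma_P(\tau)\le\lambda Tm_0(\tau)$, uniformly over the ball.

Take $y=(1/p+2\eta)/a'$. By (17), $\Gamma_P(\tau_y)=O(b/s)$. By (14) and (16), the risk ratio is at most $1+(y+o(1))\log s/s$.

**Step 4: Lower bound.** Put $j=a(1/p-\eta)$ and $\ell_1(x)=x^j/m_j(0)$. Since $jp<a$, the integral $\int\phi(\ell_1)\,dF$ is finite. By convexity, the law $P$ with density $1-\varepsilon+\varepsilon\ell_1$ lies in the ball for a small fixed $\varepsilon\in(0,1)$.

By log-convexity of $j\mapsto m_j(\tau)$ and (13),
$$
\frac{m_{1+j}(\tau_y)}{m_1(\tau_y)}\ge\Big(\frac{m_1(\tau_y)}{m_0(\tau_y)}\Big)^j\asymp s^{j/a}=s^{1/p-\eta}.
$$
Take $y=(1/p-2\eta)/a'$. Since $\Gamma_P'\ge c\,m_{1+j}$, (17) gives
$$
\tau_y\Gamma_P'(\tau_y)\ge s^{\eta+o(1)}\,\tau_0\Gamma_F'(\tau_0).
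$$
Thus $\tau_P\le\tau_y$ eventually. By (15) and (16), the risk ratio is at least $1+(y-o(1))\log s/s$. Finally, let $\eta\to0$ and use $1/a'=1-1/a$. ∎

**Proof of Theorem 6.2:** Put $\mu=x/\sqrt d$. Since $x^2\sim2b$, we have $\mu^2/2=(\theta+o(1))\log b$. If $\theta>0$, then also $d=b^{1+o(1)}$ and $d\le b$ eventually.

**Upper bound:** For $\theta\ge1$, use $J\le b$. Otherwise, let $T(y)=e^{\mu y-\mu^2/2}$. On $\{S_d>x\}$ we have $\prod_iT(\xi_i)\ge e^{x^2/2}$. Hence
$$
J\le\log E_P\prod_{i=1}^dT(\xi_i)+O(\log b).
$$
Fix $a\in(1,2]$. By Assumption 3, $\phi(y)\ge c|y-1|^{a/(a-1)}$ for all $y\ge0$. Let $\ell_i$ and $\delta_i$ be the conditional likelihood ratio and cost of factor $i$. With norms taken under $\mathcal N$, Hölder's inequality gives
$$
E_P[T(\xi_i)\mid\xi_{<i}]=1+\int(\ell_i-1)(T-1)\,d\mathcal N\le\exp\big(C\delta_i^{1-1/a}\|T-1\|_a\big).
$$
Also $\sum_i\delta_i^{1-1/a}\le\delta^{1-1/a}d^{1/a}$. Successive conditioning, as in the proof of Lemma A.1, yields
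$$
J\le Cd^{1/a}\|T-1\|_a+O(\log b).
$$
For $0<\theta<1$, use $\|T-1\|_a\le2e^{(a-1)\mu^2/2}$. The resulting exponent of $b$ is $1/a+(a-1)\theta$, which equals $\psi(\theta)$ at $a=\min\{2,\theta^{-1/2}\}$. For $\theta=0$, take $a=2$ and use $\|T-1\|_2\le\mu e^{\mu^2/2}$. This gives $J\le Cx\,e^{\mu^2/2}+O(\log b)=b^{1/2+o(1)}$.

**Lower bound:** Apply (5) with $k=d$ and $t'=t(1+\varepsilon)$, where $t\le1/4$ and $0<\varepsilon\le1$. The total cost is at most $Cdt\varepsilon^2$. If this is at most $\delta$ and $\pi\ge t$, then
$$
J\ge\tfrac12\,d\,\varepsilon(\pi-t)-O(1).\tag{18}
$$

For $\theta>0$, put $\chi=\min\{4\theta,1\}$, $t=b^{-\chi}$ and $\varepsilon=c\,b^{(\chi-1)/2}$. This is affordable for small $c$. The Gaussian tail estimate gives $\pi=b^{-(\sqrt\chi-\sqrt\theta)_+^2+o(1)}$, so $t=o(\pi)$. The exponent of $b$ in (18) is
$$
1+\frac{\chi-1}2-(\sqrt\chi-\sqrt\theta)_+^2=\psi(\theta).
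$$

For $\theta=0$, put $t=1/4$ and $\varepsilon=c/\sqrt d$. Then $\pi\ge\bar\Phi(z-\mu+O(1/d))$. Since $1/d=o(\min\{\mu,1\})$, we have $\pi-t\ge c'\min\{\mu,1\}$. By (18), $J\ge c''\min\{x,\sqrt d\}-O(1)$. This is $b^{1/2+o(1)}$, because $d\ge b/\log b$ eventually. ∎

## Appendix B. Proofs of Technical Lemmas

**Proof of Lemma A.1:** The constant $K$ is finite because $\phi$ is locally quadratic and grows faster than every power. Let $\ell_i$ be a jointly measurable density of $P_i(\cdot\mid x_{<i})$ with respect to $R_i(\cdot\mid x_{<i})$. Let $\delta_i(x_{<i})$ be the corresponding divergence. Then $dP/dR=\prod_i\ell_i$ and $E_R[\ell_i\mid\xi_{<i}]=1$. By the definition of $K$,
$$
E_R[\ell_i^\alpha\mid\xi_{<i}]\le1+K\delta_i .
$$
Successive conditioning gives $E_R\prod_i\big[\ell_i^\alpha/(1+K\delta_i)\big]\le1$. By the arithmetic–geometric mean inequality,
$$
\prod_i(1+K\delta_i)\le(1+K\delta/d)^d\le e^{K\delta}
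$$
everywhere. This proves the moment bound, and Hölder's inequality gives (4). ∎

**Proof of Lemma A.2:** Consider the kernel that sends $1$ and $0$ to $\mathcal N$ conditioned above and below $z$. It maps the Bernoulli pair to $(\mathcal N_{t,t'},\mathcal N)$, so data processing gives the cost bound.

**(i)** Let $R=\mathcal N^{\otimes k}$ and $\pi'=R(\xi_1>z\mid S_k>x)$. Under $R$, $\xi_1-S_k/\sqrt k$ is centered normal with variance $1-1/k$ and is independent of $S_k$. Thus $\pi'\ge\pi$. By Jensen's inequality and symmetry,
$$
\log\frac{P(S_k>x)}{\bar\Phi(x)}\ge E_R\Big[\log\frac{dP}{dR}\ \Big|\ S_k>x\Big]
=k\Big[(\pi'-t)\log\frac{t'(1-t)}{t(1-t')}-\mathrm{KL}(t\,\|\,t')\Big].
$$
The odds ratio is at least $t'/t$. The Bernoulli relative entropy is bounded by the $\chi^2$ divergence:
$$
\mathrm{KL}(t\,\|\,t')\le\frac{(t'-t)^2}{t'(1-t')}\le\frac{2(t'-t)^2}{t'}.
$$
This proves (5).

**(ii)** We have $z\le\sqrt{2\log(1/t)}\le\sqrt{2(1-\eta)b/k}$, while $x\ge(1-o(1))\sqrt{2b}$. Since $b/k\ge\log(1/t)\to\infty$, it follows that $x/\sqrt k-z\to\infty$. Hence $\pi\to1$, uniformly in $x$. The subtracted term in the bracket of (5) is at most $2t'$, which is $o(\log(t'/t))$. ∎

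**Proof of Lemma A.3:** Monotonicity gives $I\ge q(y)$.

**(i)** The function $q\circ\log$ lies in $\mathrm{RV}(1/\gamma)$. For each $\zeta>0$, Potter's bounds [4, Theorem 1.5.6] give
$$
\tfrac12e^{(1/\gamma-\zeta)z}\le\frac{q(y+z)}{q(y)}\le2e^{(1/\gamma+\zeta)z}
$$
for all large $y$ and all $z\ge0$. This proves the second claim. For small $\zeta$, the exponent $\sigma(1/\gamma+\zeta)$ eventually stays below a fixed number less than $\kappa+1$. Integration then gives $I\le Cq(y)$.

**(ii)** Here $q=\Lambda_Q^{-1}$ eventually, so $yq'(y)/q(y)\to1/\gamma$. Integrating $q'/q$ proves the second claim. In particular, for some $c\ge1$, all large $y$ and all $z\ge0$,
$$
\frac{q(y+z)}{q(y)}\le\Big(1+\frac zy\Big)^c\le1+\frac{C(z+z^c)}y.
$$
Put $z=\sigma\log(1/t)$. All positive powers of $\log(1/t)$ are integrable against $w$, so $I=q(y)(1+O(1/y))$. ∎
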